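# A short proof of Keener's two-armed bandit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keener (1985) showed that in the infinite-horizon Bayesian bandit problem with two experiments and two states of nature, it is optimal to compare the posterior probability with a threshold given by Spitzer series. A short, self-contained proof is given for arbitrary observation distributions, with or without geometric discounting. When both experiments are informative, or when costs are discounted, the Bayes risk is written down explicitly and checked directly. The one remaining case is settled by counting.

*Key words and phrases.* Two-armed bandit, sequential design, Wiener–Hopf factorization.

## 1. Introduction and main result

An unknown parameter $\theta$ equals $\theta_1$ with prior probability $\xi$ and equals $\theta_2$ otherwise. At each stage $n=1,2,\dots$ a statistician selects an experiment $e_n\in\{A,B\}$, using the earlier outcomes and possibly an independent randomization. Given the past and $\theta=\theta_i$, the outcome has distribution $\tilde A_i$ if $e_n=A$ and $\tilde B_i$ if $e_n=B$. Each use of $B$ costs $c_1>0$ when $\theta=\theta_1$, each use of $A$ costs $c_2>0$ when $\theta=\theta_2$, and there are no other costs. Write $\xi_n$ for the posterior probability of $\theta_1$ after $n$ stages, with $\xi_0=\xi$. Conditioning on the past at each stage shows that the *risk*, or expected total cost, is

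$$
E\sum_{n=0}^\infty k_{e_{n+1}}(\xi_n),\qquad\text{where }\ k_A(\xi)=c_2(1-\xi),\quad k_B(\xi)=c_1\xi. \tag{1}
$$

Let $A_i$ be the distribution under $\tilde A_i$ of the log likelihood ratio $X=\log(d\tilde A_1/d\tilde A_2)$, which takes values in $[-\infty,\infty]$. Then $A_1(\{-\infty\})=A_2(\{+\infty\})=0$, and $A_1(dx)=e^xA_2(dx)$ on $\mathbb R$. Put

$$
W_A=\exp\Big(-\sum_{n=1}^\infty\frac1n\big\{A_1^{*n}([-\infty,0))+A_2^{*n}([0,\infty])\big\}\Big), \tag{2}
$$

where $*$ denotes convolution, and define $B_i$ and $W_B$ in the same way. Call $A$ *informative* if $\tilde A_1\ne\tilde A_2$, and likewise for $B$. A fraction with denominator zero is read as $+\infty$, even if its numerator vanishes.

**Theorem 1** (Keener, 1985). *Suppose that for every $n\ge0$ a procedure takes*

$$
e_{n+1}=A\ \text{ if }\ \frac{W_A}{c_2(1-\xi_n)}>\frac{W_B}{c_1\xi_n},\qquad
e_{n+1}=B\ \text{ if }\ \frac{W_A}{c_2(1-\xi_n)}<\frac{W_B}{c_1\xi_n},
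$$

*with ties broken in any way. Then its risk is minimal among all procedures.*

The symmetric problem, in which $\tilde A_1=\tilde B_2$ and $\tilde A_2=\tilde B_1$, was solved by Feldman (1962); see Chen, Lin and Zhang (2022) for an extension to general utilities. The case in which one experiment reveals $\theta$ is due to Lorden (1977).

The only earlier proof of the full theorem known to me is Keener's. It obtains a threshold from negative dynamic programming (Strauch, 1966) and Feldman's monotonicity argument. It then locates the threshold by matching the jumps in two formulas for expected sample sizes, derived as in Keener (1980). Distributions with atoms require a further step, in which normal noise is added and then removed in a limit.

None of these steps is needed below. With both experiments informative, we take the smaller of the two ratios $k_A/W_A$ and $k_B/W_B$ and apply to it one Wiener–Hopf factor from each experiment. The resulting function satisfies the optimality equation because the factors commute and have known signs. The factorization is proved in a few lines, and no theorem on random walks, renewal theory or dynamic programming is invoked. Atoms and infinite log likelihood ratios need no separate argument.

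The tools have a history. Lemma 1 is a form of the factorization of Spitzer (1956), and its proof by splitting a logarithm follows Wendel (1958) and Baxter (1960). Opposite factors of two different walks are paired in Kemperman's (1974) study of oscillating random walks. They are also paired in Keener's sample size formulas: up to normalization and exponential tilting, the measures $L_A$ and $U_B$ below are his ladder renewal measures. Building a candidate value function from a Wiener–Hopf factor is a known method in optimal stopping; see Darling, Liggett and Taylor (1972) and Mordecki and Salminen (2007). The contribution here is formula (6) and its direct verification.

## 2. Proofs

The finite signed measures on $\mathbb R$ form a commutative Banach algebra under convolution, with the total variation norm. We write convolution as a product and the unit mass at the origin as $1$. Measures act on bounded Borel functions by $\nu f(s)=\int f(s+x)\,\nu(dx)$, and $(\nu\nu')f=\nu(\nu'f)$ by Fubini's theorem. Put

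$$
\langle\nu\rangle=\int e^{-|x|/2}\,\nu(dx).
$$

**Lemma 1.** *Let $\mu\ge0$ have mass less than one, and let $\lambda=\sum_{n\ge1}\mu^n/n$ and $W=e^{-\langle\lambda\rangle}$. There are finite measures $L\ge0$ on $(-\infty,0]$ and $U\ge0$ on $[0,\infty)$, with $\langle L\rangle=\langle U\rangle=1$, such that*

(a) *$(1-\mu)L$ is carried by $[0,\infty)$, is nonpositive on $(0,\infty)$, and has $\langle(1-\mu)L\rangle=W$;*

(b) *$(1-\mu)U$ is carried by $(-\infty,0]$, is nonpositive on $(-\infty,0)$, and has $\langle(1-\mu)U\rangle=W$.*

*Proof.* Let $\lambda_-$ and $\lambda_+$ be the restrictions of $\lambda$ to $(-\infty,0)$ and $[0,\infty)$, and set

$$
L=e^{-\langle\lambda_-\rangle}e^{\lambda_-},\qquad U=e^{-\langle\lambda_+\rangle}e^{\lambda_+}.
$$

The measures carried by either closed half-line form a closed subalgebra on which $\langle\cdot\rangle$ is continuous and multiplicative, so that $\langle e^\nu\rangle=e^{\langle\nu\rangle}$ there. This gives the stated properties of $L$ and $U$. Since $\lambda=-\log(1-\mu)$, we have

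$$
(1-\mu)L=e^{-\lambda}L=e^{-\langle\lambda_-\rangle}e^{-\lambda_+}.
$$

This measure is carried by $[0,\infty)$, and $\langle\cdot\rangle$ assigns it the value $e^{-\langle\lambda_-\rangle-\langle\lambda_+\rangle}=W$. On $(0,\infty)$, where $L$ vanishes, it equals $-\mu L\le0$. This proves (a). Exchanging the two half-lines proves (b). ∎

*Proof of Theorem 1.* Assume first that both experiments are informative. Define a measure on $\mathbb R$ by

$$
\mu_A(dx)=e^{-x/2}A_1(dx)=e^{x/2}A_2(dx).
$$

Its mass is the Hellinger affinity $\int(d\tilde A_1\,d\tilde A_2)^{1/2}$, which is less than one by the Cauchy–Schwarz inequality. On $\mathbb R$ we have $A_1^{*n}=e^{x/2}\mu_A^n$ and $A_2^{*n}=e^{-x/2}\mu_A^n$, so the term in braces in (2) is $\langle\mu_A^n\rangle$. Hence

$$
W_A=\exp\Big(-\sum_{n\ge1}\langle\mu_A^n\rangle/n\Big)>0 \tag{3}
$$

is the constant $W$ of Lemma 1 for $\mu_A$. The same holds for the analogous measure $\mu_B$.

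These measures also describe the motion of the posterior. Write $s=\log(\xi/(1-\xi))$. For a bounded Borel function $f$ on $\mathbb R$, let

$$
\hat f(\xi)=\sqrt{\xi(1-\xi)}\,f(s)\quad(0<\xi<1),\qquad \hat f(0)=\hat f(1)=0 .
$$

Let $\xi_e$ be the posterior after one performance of $e\in\{A,B\}$ from the prior $\xi$. Then

$$
E_\xi\hat f(\xi_e)=\widehat{\mu_ef}(\xi). \tag{4}
$$

This is trivial for $\xi\in\{0,1\}$. For $0<\xi<1$, infinite values of the log likelihood ratio $X$ send the posterior to $0$ or $1$ and contribute nothing. On $\mathbb R$ the distribution of $X$ is $m(x)\mu_e(dx)$, where $m(x)=\xi e^{x/2}+(1-\xi)e^{-x/2}$. When $X=x$, Bayes' formula gives $\xi_e$ the log odds $s+x$, and $\sqrt{\xi_e(1-\xi_e)}=\sqrt{\xi(1-\xi)}/m(x)$. The factors $m(x)$ cancel, which proves (4).

Taking $f\equiv1$ in (4) and iterating, we find that under every procedure

$$
E\sqrt{\xi_n(1-\xi_n)}\le\rho^n,\qquad\text{where }\rho=\max\{\mu_A(\mathbb R),\mu_B(\mathbb R)\}<1. \tag{5}
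$$

Now let $L_A$ be the measure $L$ of Lemma 1 for $\mu_A$, and let $U_B$ be the measure $U$ for $\mu_B$. The Bayes risk will turn out to be

$$
R=\hat f,\qquad\text{where }\ f=L_AU_B\,g,\quad g(s)=\min\Big\{\frac{c_2e^{-s/2}}{W_A},\ \frac{c_1e^{s/2}}{W_B}\Big\}. \tag{6}
$$

The function $g$ is bounded, and so $f$ is bounded. The two terms in the minimum agree at $s^*=\log(c_2W_B/(c_1W_A))$. Let $\xi^*$ be the probability with log odds $s^*$. The procedures in the theorem are those that use $A$ when $\xi_n>\xi^*$ and $B$ when $\xi_n<\xi^*$.

Consider

$$
G(s)=e^{s/2}\,U_Bg(s)=\int\min\Big\{\frac{c_2}{W_A},\ \frac{c_1e^{s+x}}{W_B}\Big\}\,e^{-x/2}\,U_B(dx).
$$

Since $e^{-x/2}U_B(dx)$ is a probability measure on $[0,\infty)$, the function $G$ is nondecreasing, is at most $c_2/W_A$, and equals $c_2/W_A$ on $[s^*,\infty)$. Put $D=(1-\mu_A)L_A$, so that $(1-\mu_A)f=D(U_Bg)$. By Lemma 1(a), $D$ is carried by $[0,\infty)$, and away from the origin $D\le0$ while $G(s+x)\ge G(s)$. Therefore

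$$
e^{s/2}(1-\mu_A)f(s)=\int G(s+x)\,e^{-x/2}D(dx)\le G(s)\langle D\rangle=G(s)W_A\le c_2, \tag{7}
$$

with equality throughout when $s\ge s^*$.

Because $L_A$ and $U_B$ commute, the same argument applies from the other side. The function $H(s)=e^{-s/2}L_Ag(s)$ is nonincreasing, is at most $c_1/W_B$, and equals $c_1/W_B$ on $(-\infty,s^*]$. With $D'=(1-\mu_B)U_B$, Lemma 1(b) gives

$$
e^{-s/2}(1-\mu_B)f(s)=\int H(s+x)\,e^{x/2}D'(dx)\le H(s)W_B\le c_1, \tag{8}
$$

with equality throughout when $s\le s^*$.

Multiply (7) by $1-\xi=\sqrt{\xi(1-\xi)}\,e^{-s/2}$ and (8) by $\xi=\sqrt{\xi(1-\xi)}\,e^{s/2}$. By (4),

$$
R(\xi)-E_\xi R(\xi_e)\le k_e(\xi),\qquad e\in\{A,B\}, \tag{9}
$$

with equality for $e=A$ when $\xi\ge\xi^*$ and for $e=B$ when $\xi\le\xi^*$. These assertions also hold for $\xi\in\{0,1\}$, where the left side is zero. Applying (9) at each stage of an arbitrary procedure and adding, we obtain

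$$
R(\xi)-ER(\xi_N)\le E\sum_{n=0}^{N-1}k_{e_{n+1}}(\xi_n),
$$

with equality for the procedures in the theorem. By (5), $|ER(\xi_N)|\le\rho^N\sup|f|\to0$. Thus every procedure has risk at least $R(\xi)$, and those in the theorem have risk exactly $R(\xi)$.

It remains to treat an uninformative experiment, which by symmetry we may take to be $A$. The series in (2) is then harmonic, so $W_A=0$. If $\xi\in\{0,1\}$, the procedures in the theorem cost nothing, and if all risks are infinite there is nothing to prove. So let $0<\xi<1$, and take any procedure with finite risk.

Given $\theta=\theta_1$, both the number $N_B$ of uses of $B$ and the sum in (1) are almost surely finite. After the last use of $B$, the posterior is constant and every term of that sum is $c_2(1-\xi_n)$. Hence $\xi_n$ reaches $1$, which requires some use of $B$ to give $X=+\infty$. With $r=B_1(\{+\infty\})$, the expected number of such outcomes given $\theta_1$ is $rE(N_B\mid\theta_1)$, and this must be at least one. So $r>0$, and the risk is at least $c_1\xi/r$.

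In particular $B$ is informative, and $W_B>0$ by (3). The theorem therefore prescribes $B$ until $\xi_n=1$, and $A$ afterwards. Under $\theta_2$ this costs nothing, since $\xi_n$ never reaches $1$. Under $\theta_1$ it uses $B$ a geometric number of times with mean $1/r$. Its risk is $c_1\xi/r$, which is minimal. ∎

The same proof gives Keener's result for discounted costs.

**Corollary 1** (Keener, 1985). *Let $0\le\beta<1$, and multiply the cost at stage $n$ by $\beta^{n-1}$. Then Theorem 1 holds with $W_A$ replaced by*

$$
V_A=\exp\Big(-\sum_{n=1}^\infty\frac{\beta^n}n\big\{A_1^{*n}([-\infty,0))+A_2^{*n}([0,\infty])\big\}\Big)
$$

*and $W_B$ replaced by the corresponding $V_B$.*

*Proof.* The measures $\beta\mu_A$ and $\beta\mu_B$ have mass less than one, whether or not the experiments are informative. Their constants in Lemma 1 are $V_A$ and $V_B$. Use these measures and constants in (6)–(8). Then (9) becomes $R(\xi)-\beta E_\xi R(\xi_e)\le k_e(\xi)$, with equality on the corresponding side of the new threshold. Apply this at $\xi_n$, multiply by $\beta^n$ and add over $n<N$. The remainder $\beta^NER(\xi_N)$ tends to zero because $R$ is bounded. So $R$ is a lower bound for the discounted risk, and the stated procedures attain it. ∎
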